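# ROBUST LINEAR DISCRIMINANT ANALYSIS IN ELLIPTICAL DATA: EXACT ERROR OF TYLER-LDA AND A DOMINANT REWEIGHTED RULE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear discriminant analysis based on the regularized Tyler estimator (Tyler-LDA) when the dimension and the sample size grow proportionally. On Gaussian data, this classifier is known to be asymptotically equivalent to standard regularized LDA. We determine its error for elliptical data with no moment assumptions, uniformly in the regularization parameter. The equivalence then fails: a single gross outlier can degrade Tyler-LDA while leaving standard LDA unaffected. We show that reusing Tyler's weights in the class means removes this defect. The resulting classifier is asymptotically optimal among weighted regularized LDA rules, including those that know the scale of every sample. It strictly improves on standard regularized LDA for every non-degenerate law of the scales.

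**Index Terms:** Robust estimation, elliptical distributions, linear discriminant analysis, random matrix theory

## 1. INTRODUCTION

Linear discriminant analysis (LDA) separates two classes by a hyperplane computed from estimated class means and an estimated covariance matrix. When there are about as many variables as samples, the usual covariance estimate is the regularized sample covariance matrix (RSCM) [1]. Random matrix theory gives the error of this classifier on Gaussian data [2, 3].

Heavy tails and outliers call for robust estimates. Auguin, Morales-Jimenez and McKay [4] replaced the RSCM by the regularized Tyler estimator [5, 6]. They showed that on Gaussian data the two classifiers have the same asymptotic error, up to a change of regularization parameter. They later obtained a similar equivalence for Maronna's estimators [7]. These equivalences show that robustness costs nothing on clean data, but leave open what it gains on heavy-tailed data.

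Robust scatter estimators are well understood when no location is estimated [8, 9, 10]. With known location, the random scales of elliptical samples, called textures, cancel from Tyler's equation. They no longer cancel once sample means are subtracted. The closest result in that case is due to Yang, Couillet and McKay [11]. It concerns portfolio risk, and requires i.i.d. textures that are bounded away from zero and have a finite mean. Regularized robust statistics have recently been analyzed for elliptical location tests [12, 13], and replica formulas are available for convex-loss classifiers on isotropic scale mixtures [14]. To our knowledge, the error of Tyler-LDA on non-Gaussian elliptical data has not been determined.

We obtain this error for arbitrary textures with bounded median (Theorem 1). The sample means may then diverge, and their dependence on Tyler's estimator matters at leading order. We next analyze a reweighted classifier (Theorem 2) and prove that it dominates all regular weighted LDA rules (Theorem 3). Two ingredients of the last result have antecedents. Inverse-norm weighting is known to be optimal among weighted sign tests of location [15], and El Karoui [16] showed by a convexity argument that elliptical data worsen the high-dimensional bias of the sample covariance matrix. Our model covers heavy tails and outliers of arbitrary magnitude in random directions. It does not cover adversarial directions or mislabeling.

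**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\preceq$ is the order on symmetric matrices, and $\Phi$ is the standard normal distribution function. Inequalities between vectors are entrywise. "Bounded below" means bounded below by a positive constant for all large $n$.

## 2. DISCRIMINANT ANALYSIS

### 2.1. Model

Class $C_i$, $i\in\{0,1\}$, contains $n_i$ of the $n$ training samples, and

$$\mathbf x_j=\boldsymbol\mu_i+\sqrt{\tau_j}\,\boldsymbol\Sigma^{1/2}\mathbf z_j\in\mathbb R^N,\qquad j\in C_i. \tag{1}$$

The $\mathbf z_j$ are i.i.d., either standard Gaussian or uniform on the sphere of radius $\sqrt N$. The textures $\tau_j>0$ are deterministic and may depend on $n$. Random textures independent of the $\mathbf z_j$, and hence elliptical laws, are covered by conditioning. We write

$$\boldsymbol\mu=\boldsymbol\mu_0-\boldsymbol\mu_1,\qquad \langle f\rangle_i=\frac1{n_i}\sum_{j\in C_i}f_j,\qquad h_i=\langle1/\tau\rangle_i^{-1},$$

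and drop the class index when no confusion can arise.

A *weighted rule* is specified by weights $w_j>0$ and $u_j\in\mathbb R$ with $\langle u\rangle_i=1$. It uses

$$\mathbf m_i=\langle u\mathbf x\rangle_i,\qquad \mathbf H=\Big(\mathbf I+\frac1n\sum_i\sum_{j\in C_i}w_j(\mathbf x_j-\mathbf m_i)(\mathbf x_j-\mathbf m_i)^{\mathrm T}\Big)^{-1}, \tag{2}$$

and assigns $\mathbf x$ to $C_0$ when $(\mathbf x-\frac{\mathbf m_0+\mathbf m_1}2)^{\mathrm T}\mathbf H(\mathbf m_0-\mathbf m_1)>\log(n_1/n_0)$. RSCM-LDA with parameter $\rho$ is the case $u_j=1$, $w_j=\rho n/(n-2)$.

### 2.2. Classification error

A test point from $C_i$ follows (1), with a texture drawn from a fixed law $F_i$ on $(0,\infty)$. Put $\Phi_i(t)=\int\Phi(t/\sqrt\tau)\,dF_i(\tau)$ and

$$G_i=\Big(\boldsymbol\mu_i-\frac{\mathbf m_0+\mathbf m_1}2\Big)^{\mathrm T}\mathbf H(\mathbf m_0-\mathbf m_1),\qquad D=\|\boldsymbol\Sigma^{1/2}\mathbf H(\mathbf m_0-\mathbf m_1)\|^2.$$

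Given the training data, the error on class $C_i$ is

$$\epsilon_i=\Phi_i\Big((-1)^i\,\frac{\log(n_1/n_0)-G_i}{\sqrt D}\Big). \tag{3}$$

This is exact for Gaussian $\mathbf z$. On the sphere it holds up to a uniform $o(1)$, because the distribution function of one coordinate converges uniformly to $\Phi$. The total error is $\epsilon=(n_0\epsilon_0+n_1\epsilon_1)/n$.

As the threshold varies, $(\epsilon_0,\epsilon_1)$ traces the curve $(\Phi_0(s),\Phi_1(-s-J))$, $s\in\mathbb R$, where

$$J=(G_0-G_1)/\sqrt D.$$

A larger $J$ therefore gives a better receiver operating characteristic at every point.

## 3. ROBUST LDA IN ELLIPTICAL DATA

### 3.1. Robust estimation of the covariance matrix and the means

Let $\tilde{\mathbf x}_j=\mathbf x_j-\langle\mathbf x\rangle_i$ for $j\in C_i$. The regularized Tyler estimator used in [4] is the positive definite solution of

$$\hat{\mathbf C}=\beta\mathbf I+q_\beta\sum_{j=1}^n\frac{\tilde{\mathbf x}_j\tilde{\mathbf x}_j^{\mathrm T}}{\tilde{\mathbf x}_j^{\mathrm T}\hat{\mathbf C}^{-1}\tilde{\mathbf x}_j},\qquad q_\beta=\frac{(1-\beta)N}{n-2}. \tag{4}$$

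Its weights are $\hat w_j=nq_\beta/(\beta\,\tilde{\mathbf x}_j^{\mathrm T}\hat{\mathbf C}^{-1}\tilde{\mathbf x}_j)$. We consider two classifiers.

- *Tyler-LDA* [4] is the rule $w=\hat w$, $u=1$, for which $\mathbf H=\beta\hat{\mathbf C}^{-1}$.
- *Reweighted Tyler-LDA* is the rule $w=\hat w$, $u_j=\hat w_j/\langle\hat w\rangle_i$. It requires no further fixed-point iteration.

### 3.2. Asymptotic performance of Tyler-LDA

**Assumption 1.** $N/n\to c\in(0,\infty)$ and $n_i/n\to\pi_i\in(0,1)$.

**Assumption 2.** $\|\boldsymbol\Sigma\|$ and $\|\boldsymbol\mu\|$ are $O(1)$. For each $q\in(0,\min\{1,c\})$, the solution $\kappa=\kappa(q)$ of

$$\tfrac1n\operatorname{tr}\kappa\boldsymbol\Sigma(\mathbf I+\kappa\boldsymbol\Sigma)^{-1}=q$$

exists for large $n$ and is $O(1)$.

**Assumption 3.** The median texture of each class is $O(1)$, and $\boldsymbol\mu^{\mathrm T}\boldsymbol\Sigma\boldsymbol\mu+h_0+h_1$ is bounded below.

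The condition on $\kappa$ says that the constant $\gamma(\beta)$ of [4] exists and is bounded below. It holds, for example, if the eigenvalues of $\boldsymbol\Sigma$ are bounded below.

Given $q$, set

$$\theta=1-q,\qquad \delta=q/\kappa,\qquad \bar{\mathbf Q}=(\mathbf I+\kappa\boldsymbol\Sigma)^{-1},\qquad \nu=\tfrac1n\operatorname{tr}\boldsymbol\Sigma^2\bar{\mathbf Q}^2.$$

All our deterministic equivalents have the following form, for suitable scalars $b_i$, $e_i$ and $\iota$:

$$\bar G_i=\frac{(-1)^i}2\boldsymbol\mu^{\mathrm T}\bar{\mathbf Q}\boldsymbol\mu-\frac{n\delta}2\Big(\frac{b_0}{n_0}-\frac{b_1}{n_1}\Big),\qquad 
\bar D=\frac{\boldsymbol\mu^{\mathrm T}\boldsymbol\Sigma\bar{\mathbf Q}^2\boldsymbol\mu+n\nu\big(\frac{e_0}{n_0}+\frac{e_1}{n_1}\big)}{1-\iota\kappa^2\nu}. \tag{5}$$

We write $\bar\epsilon_i$ for (3) evaluated at $\bar G_i,\bar D$. For $\psi\in(0,1)^n$ and weights $u$, define in each class

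$$\sigma_0=\langle u\psi\rangle,\quad \sigma_+=\langle u^2\tau\psi\rangle,\quad \sigma_-=\Big\langle\frac{1-\psi}\tau\Big\rangle,\quad \Delta=\sigma_0^2+\sigma_+\sigma_-,$$

$$b=\frac{\sigma_+}\Delta,\qquad e=\Big\langle\frac{r^2}\tau\Big\rangle,\qquad r_j=\frac{\sigma_+(1-\psi_j)+\sigma_0u_j\tau_j\psi_j}\Delta. \tag{6}$$

Throughout, $\mathcal B$ is a compact subset of $(\max\{0,1-c^{-1}\},1)$.

**Theorem 1** (Deterministic equivalent). *Let Assumptions 1–3 hold. For large $n$ and $\beta\in\mathcal B$, with $q=q_\beta$ and $u=1$, the system*

$$\psi_j-\theta=\psi_j(1-\psi_j)\,\frac{\sigma_+/\tau_j-\sigma_-\tau_j-2\sigma_0}{n_i\Delta},\qquad j\in C_i, \tag{7}$$

*has a unique solution in $(0,1)^{n_i}$. Define $b_i,e_i$ from it by (6), and take $\iota=1$. Almost surely, (4) has a unique solution for all large $n$ and all $\beta\in\mathcal B$, and Tyler-LDA satisfies*

$$\sup_{\beta\in\mathcal B}\big(|G_i-\bar G_i|+|D-\bar D|+|\epsilon_i-\bar\epsilon_i|\big)\longrightarrow0. \tag{8}$$

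Given $\sigma_0,\sigma_+,\sigma_-$, equation (7) is quadratic in $\psi_j$. The system thus has three scalar unknowns per class, and it does not involve $\boldsymbol\Sigma$ or $\boldsymbol\mu$.

If all $\tau_j=1$, then $\psi$ is constant in each class and $b_i=e_i=1$. Formula (5) is then the Gaussian RSCM formula at $\rho=\kappa/\theta$, which is $\rho_\beta+o(1)$ in the notation of [4]. We recover [4, Theorem 1], now uniformly on $\mathcal B$. (The trace defining $\delta$ in [4, Lemma 1] should be normalized by $n$. At the omitted endpoint $\beta=1$, one simply has $\hat{\mathbf C}=\mathbf I$.)

### 3.3. Asymptotic performance of reweighted Tyler-LDA

**Assumption 4.** For each fixed $k$, deleting the $k$ smallest textures of $C_i$ changes the harmonic mean $h_i$ by $o(1)$.

Under Assumption 3, this holds whenever the textures are bounded below. It also holds almost surely for i.i.d. textures of any law.

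**Theorem 2** (Harmonic-mean law). *Under Assumptions 1–4, reweighted Tyler-LDA satisfies (8) with $q=q_\beta$, $\iota=1$ and $b_i=e_i=h_i$.*

When $h_0=h_1=h$, the classifier thus behaves like RSCM-LDA trained on Gaussian samples with covariance $h\boldsymbol\Sigma$, even if the actual samples have no mean.

We compare it with rules whose weights are deterministic. Such weights may depend on the textures and on the unknown parameters. Put $t_j=\tau_jw_j$ and $\tilde\kappa(d)=\frac1n\sum_jt_j/(1+dt_j)$, and let $\delta$ solve

$$\varphi(\delta)=1,\qquad \varphi(d)=\tfrac1n\operatorname{tr}\boldsymbol\Sigma\big(d\mathbf I+d\tilde\kappa(d)\boldsymbol\Sigma\big)^{-1}. \tag{9}$$

The root is unique, since $\varphi$ decreases strictly from $\infty$ to $0$. The parameters of the rule are

$$\psi_j=\frac1{1+\delta t_j},\qquad q=\frac1n\sum_j(1-\psi_j),\qquad \iota=\frac1{nq^2}\sum_j(1-\psi_j)^2, \tag{10}$$

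together with $b_i,e_i$ from (6). Then $\tilde\kappa(\delta)=\kappa(q)=q/\delta$, in agreement with the earlier notation. We call the rule *regular* if $\delta$ and the $\sigma_-$ of both classes are bounded below.

**Theorem 3** (Dominance). *Let Assumptions 1–4 hold. Consider a regular rule, with matrix $\mathbf H$ and separation $J$, whose $q$ stays in a compact subset of $(0,\min\{1,c\})$. Let $J^\star$ be the separation of reweighted Tyler-LDA at*

$$\hat\beta=\tfrac1N\operatorname{tr}\mathbf H.$$

*Then $\iota\ge1$ and $e_i\ge h_i$, and there is a constant $c_0>0$ such that, almost surely,*

$$J^\star-J\ \ge\ c_0\|\boldsymbol\mu\|^2\big[(\iota-1)+(e_0-h_0)+(e_1-h_1)\big]-o(1).$$

## 4. EXAMPLES

### 4.1. Heavy-tailed data

**Corollary 1.** *Let Assumptions 1–2 hold, with $\boldsymbol\mu^{\mathrm T}\boldsymbol\Sigma\boldsymbol\mu$ bounded below. Let the textures of $C_i$ be the first $n_i$ terms of an i.i.d. sequence with an arbitrary law $F_i$ on $(0,\infty)$. The following hold almost surely.*

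*(a) In Theorem 1 one may take*

$$b_i=\eta_i(q),\qquad e_i=\frac{\eta_i(q)^2}{\eta_i(q^2)},\qquad \eta_i(s)=\Big(s\,\mathbb E_{F_i}[1/\tau]+\frac{1-s}{\mathbb E_{F_i}[\tau]}\Big)^{-1},$$

*where $1/\infty=0$, and $b_i=e_i=0$ if $\mathbb E_{F_i}[1/\tau]=\infty$.*

*(b) Theorem 3 applies to RSCM-LDA with any fixed $\rho>0$, and $\liminf(J^\star-J)>0$ unless $F_0$ and $F_1$ are the same point mass. If $\pi_0=\pi_1$ and $F_0=F_1$ is not a point mass, the total errors satisfy $\liminf(\epsilon^{\mathrm{RSCM}}-\epsilon^\star)>0$.*

Consider Student data with $d$ degrees of freedom, for which $\mathbb E[1/\tau]=1$ and $1/\mathbb E[\tau]=(1-2/d)_+$. One finds $e_i>1$ for $2<d<\infty$, but $e_i=1$ for $d\le2$. With balanced classes, Tyler-LDA trained on Cauchy data therefore has the same $\bar G_i$ and $\bar D$ as on Gaussian data, although its sample means diverge. The reason is that the error in the sample mean creates a spike in $\hat{\mathbf C}$, and inverting $\hat{\mathbf C}$ suppresses that direction.

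### 4.2. Gross outliers

**Corollary 2.** *Let Assumptions 1–2 hold, with $\pi_0=\pi_1$ and Gaussian test points. Suppose that $\tau_j=1$, except for a fixed number $k\ge1$ of samples in $C_0$, for which $\tau_j/n\to\infty$. For $\beta\in\mathcal B$, Tyler-LDA has, almost surely,*

$$\epsilon=\frac12\sum_{\pm}\Phi\Big(\frac{-\frac12\boldsymbol\mu^{\mathrm T}\bar{\mathbf Q}\boldsymbol\mu\pm s}{\sqrt{\bar D}}\Big)+o(1),\qquad s=\frac{\min\{\theta,k\theta^2\}}\kappa,$$

*where $\bar D$ has its outlier-free value. The asymptotic errors of RSCM-LDA and of reweighted Tyler-LDA are unaffected by the outliers.*

The outlier-free error corresponds to $s=0$, and is strictly smaller when $\|\boldsymbol\mu\|$ is bounded below. For instance, take $\boldsymbol\Sigma=\mathbf I$, $\|\boldsymbol\mu\|=3$, $c=1/4$ and $\beta=1/2$. One outlier raises the limiting error of Tyler-LDA from about 8.4% to about 10.7%. The reweighted rule and the matching RSCM rule remain at 8.4%.

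## 5. PROOFS

We enclose Tyler's weights between two deterministic weight vectors, obtained by solving Tyler's equation for orthogonal samples with the same textures. Rules with deterministic weights are analyzed in Lemma 4 in the Appendix, which does not depend on this section.

### 5.1. Tyler's weights

For nonzero vectors $\mathbf y_j$ and $w>0$, define the leverages

$$\ell_j(w)=w_j\mathbf y_j^{\mathrm T}\Big(\mathbf I+\sum_kw_k\mathbf y_k\mathbf y_k^{\mathrm T}\Big)^{-1}\mathbf y_j.$$

With $\mathbf y_j=\tilde{\mathbf x}_j/\sqrt n$, equation (4) is equivalent to $\ell_j(\hat w)=q_\beta$ for all $j$. The next lemma is a form of the monotonicity argument of [17, 8].

**Lemma 1.** *If $\ell(w)\le\ell(w')$, then $w\le w'$. If $\ell_j(w')\ge q>0$ for all $j$, then the equations $\ell_j(w)=q$ have a unique solution.*

*Proof.* We have $\ell_j/(1-\ell_j)=w_jf_j(w)$, where $f_j(w)=\mathbf y_j^{\mathrm T}(\mathbf I+\sum_{k\ne j}w_k\mathbf y_k\mathbf y_k^{\mathrm T})^{-1}\mathbf y_j$. Suppose that $\lambda=\max_kw_k/w'_k>1$, with the maximum attained at $j$. Then

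$$w_jf_j(w)\ge\lambda w_j'f_j(\lambda w')>w_j'f_j(w'),$$

a contradiction. This also gives uniqueness.

For existence, iterate the monotone map $w\mapsto(q/(\theta f_j(w)))_j$ from $w'$. The iterates decrease and stay above $q/(\theta\|\mathbf y_j\|^2)$, so they converge to a solution. ∎

**Lemma 2.** *Fix a class of size $m$ with bounded median texture. For large $m$, uniformly over $q$ in a compact subinterval of $(0,1)$:*

*(a) The system (7) has a unique solution, and $\omega_j=(1-\psi_j)/(\tau_j\psi_j)$ is nondecreasing in $q$.*

*(b) $\sum_j|\psi_j-\theta|\le2$, and $\sigma_-$ is bounded below.*

*(c) $|b(q)-b(q')|=O(|q-q'|+1/m)$.*

*(d) Under Assumption 4,*

$$\frac1{\sigma_-}=\frac hq+o(1),\qquad \frac1{\langle\omega\rangle}=\frac{\theta h}q+o(1),\qquad \frac{\langle(1-\psi)^2/\tau\rangle}{\sigma_-^2}=h+o(1).$$

*Proof.* (a) Take orthonormal vectors $\mathbf o_j$ and set $\mathbf y_j=\sqrt{\tau_j}\mathbf o_j-\langle\sqrt\tau\mathbf o\rangle$. By Step 2 of the proof of Lemma 4, with $\delta=1$, system (7) says exactly that $\ell_j(\omega)=q$ for these vectors. Their only linear relation is $\sum_j\mathbf y_j=0$. Hence $\ell_j(\lambda\mathbf 1)\to1-1/m>q$ as $\lambda\to\infty$, and Lemma 1 applies.

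(b) Summing absolute values in (7) gives at most $(2\sigma_+\sigma_-+2\sigma_0^2)/\Delta=2$. Thus $1-\psi_j\ge q/2$ for all but at most $4/q$ indices. The median condition then bounds $\sigma_-$ below. We also obtain $\sigma_0=\theta+O(1/m)$ and $b\le1/\sigma_-=O(1)$.

(c) Let $q<q'$ and $\varepsilon=q'-q+1/m$. Since $b=O(1)$, we may assume that $\varepsilon$ is small. Primes denote values at $q'$. By (a) and (18), $b'\le b$. Put

$$x=\frac bm,\qquad y=\frac{\sigma_-}{m\Delta},\qquad \varrho=\frac{\sigma_+\sigma_-}\Delta<1.$$

Then

$$\varrho=\sum_j\frac{x(1-\psi_j)}{\tau_j}=\sum_jy\tau_j\psi_j,\qquad b=\frac{(1-\varrho)\sigma_+}{\sigma_0^2},\qquad xy\le\frac1{m^2\sigma_0^2}. \tag{11}$$

Moreover $\varrho$ is bounded below, because $\sigma_+\sigma_-\ge\langle\sqrt{\psi(1-\psi)}\rangle^2$.

Let $P_q(s)\in(0,1)$ be the root of $q/(1-P)-\theta/P=s$. It increases with $s$, and (7) reads

$$\psi_j=P_q\big(x/\tau_j-y\tau_j-2\sigma_0/(m\Delta)\big). \tag{12}$$

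Implicit differentiation gives

$$\big(qP^2+\theta(1-P)^2\big)\,d\log\frac P{1-P}=P(1-P)\,ds-dq.$$

The first factor is at least $q\theta$. So $P$, $\log P$ and $\log(1-P)$ are uniformly Lipschitz in $(q,s)$. With $P=P_q$, define

$$A(s)=\sum_j\frac s{\tau_j}\big(1-P(s/\tau_j)\big)=\sum_j\Big(1-\frac\theta{P(s/\tau_j)}\Big),$$

$$B(s)=\sum_js\tau_jP(-s\tau_j)=\sum_j\Big(1-\frac q{1-P(-s\tau_j)}\Big).$$

Both functions increase, while $B(s)/s$ decreases.

Insert (12) into the two sums in (11), at $q$ and at $q'$. Deleting the term $2\sigma_0/(m\Delta)$, and replacing $P_{q'}$ by $P_q$, multiplies each sum by $1+O(\varepsilon)$. Deleting $y\tau_j$ from the argument in the first sum, or $x/\tau_j$ in the second, changes each summand by $O(xy)=O(m^{-2})$. Therefore

$$A(x),\,B(y)=\varrho+O(\varepsilon),\qquad A(x'),\,B(y')=\varrho'+O(\varepsilon).$$

Since $A(x)\le2$, only $O(1)$ indices have $x/\tau_j>1$. So $m/2-O(1)$ indices have both $x/\tau_j\le1$ and $\tau_j$ at most the median. The derivative of $1-\theta/P$ is bounded below on $[0,1]$, whence

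$$b-b'=m(x-x')=O\big(A(x)-A(x')\big).$$

If $\varrho'\ge\varrho$ or $y'\ge y$, then $\varrho'\ge\varrho-O(\varepsilon)$, and the last bound gives $b-b'=O(\varepsilon)$.

Otherwise $\varrho'<\varrho$ and $y'<y$. From $m\sigma_+=\varrho/y=(1+O(\varepsilon))B(y)/y$ and its primed version, we get $\sigma_+'\ge(1-O(\varepsilon))\sigma_+$. Then (11) gives $b'\ge(1-O(\varepsilon))b$, which proves (c).

(d) It suffices to consider subsequences along which $h$ converges. If $h\to0$, then $\sigma_-\to\infty$ by Assumption 4, since $1-\psi_j\ge q/2$ outside a bounded number of indices. All three left-hand sides are at most $1/\sigma_-$, so the claim follows.

If $h$ has a positive limit, Assumption 4 with $k=1$ gives $\max_j1/\tau_j=o(m)$. By (b),

$$\sigma_-=q/h+o(1),\qquad \langle(1-\psi)^2/\tau\rangle=q^2/h+o(1).$$

When $\psi_j\ge\theta/2$, we have $\omega_j=q/(\theta\tau_j)+O(|\psi_j-\theta|/\tau_j)$. For the $O(1)$ other indices, (12) gives $\theta/\psi_j\le2+y\tau_j$, with $y=O(1/m)$. For these, $\omega_j\le(2/\tau_j+y)/\theta=o(m)$. Hence $\langle\omega\rangle=q/(\theta h)+o(1)$. ∎

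### 5.2. Proof of Theorems 1 and 2

*Deterministic weights.* Choose a compact interval $K\subset(0,\min\{1,c\})$ whose interior contains $(1-\beta)c$ for all $\beta\in\mathcal B$. On a neighborhood of $K$, the quantities $\kappa,\delta,\nu$ are bounded above and below. They are also Lipschitz in $q$, because $dq/d\kappa=\frac1n\operatorname{tr}\boldsymbol\Sigma\bar{\mathbf Q}^2$ is bounded below.

For $q\in K$, solve (7) in both classes and put

$$q^\circ=\frac1n\sum_j(1-\psi_j)=q+O(1/n),\qquad w_j(q)=\frac{\omega_j}{\delta(q^\circ)}.$$

For these weights, $\delta(q^\circ)$ solves (9), and the $\psi_j$ of (10) are those of (7). By Lemma 2(b), the rule is regular and $\iota=1+O(1/n)$. Moreover $w(q)$ is nondecreasing in $q$, since $\omega$ and $q^\circ$ are nondecreasing and $\delta=\frac1n\operatorname{tr}\boldsymbol\Sigma\bar{\mathbf Q}$ decreases.

With $u=1$, Lemma 4 gives the equivalents of Theorem 1 for the weights $w(q)$. With $u=w/\langle w\rangle$, write $\omega=\delta w$ and use $\omega_j\tau_j\psi_j=1-\psi_j$. This gives $\sigma_0=\Delta=\sigma_-/\langle\omega\rangle$ and $\sigma_+=(\langle\omega\rangle-\sigma_-)/\langle\omega\rangle^2$, so

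$$b=\frac1{\sigma_-}-\frac1{\langle\omega\rangle},\qquad e=\frac{\langle(1-\psi)^2/\tau\rangle}{\sigma_-^2}. \tag{13}$$

By Lemma 2(d), both equal $h+o(1)$, as required in Theorem 2. It remains to pass from $w(q_\beta)$ to $\hat w$.

*Enclosing the weights.* Fix a small $\varepsilon>0$ and a grid of mesh $\varepsilon$ on $K$. For a cell $[q_1,q_2]$ that meets the range of $q_\beta$, put $w^-=w(q_1-\varepsilon)$ and $w^+=w(q_2+\varepsilon)$. The statements below hold outside events of probability $O(n^{-l})$, for every $l$.

By Lemma 4(iii) with $u=1$, and by (7), the leverages of the vectors $\tilde{\mathbf x}_j/\sqrt n$ satisfy $\ell_j(w^-)<q_1$ and $\ell_j(w^+)>q_2$ for all $j$. By Lemma 1, simultaneously for all $q_\beta$ in the cell, equation (4) has a unique solution and

$$w^-\le\hat w\le w^+.$$

*Stability between the bounds.* Let $\mathbf v=\mathbf p+\sum_i\alpha_i(\mathbf m_i-\boldsymbol\mu_i)$, with $\mathbf p,\alpha_0,\alpha_1$ deterministic and bounded. We claim that, as $w$ ranges over the whole box $[w^-,w^+]$, the form $\mathbf v^{\mathrm T}\mathbf H\mathbf v$ varies by $O(\varepsilon)$ and the vector $\mathbf H\mathbf v$ varies by $O(\sqrt\varepsilon)$.

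If $u=1$, then $\mathbf v$ does not depend on $w$, and $0\preceq\mathbf H^--\mathbf H\preceq\mathbf H^--\mathbf H^+\preceq\mathbf I$. Lemmas 4(i) and 2(c) give

$$\|(\mathbf H^--\mathbf H)\mathbf v\|^2\le\mathbf v^{\mathrm T}(\mathbf H^--\mathbf H)\mathbf v\le\mathbf v^{\mathrm T}(\mathbf H^--\mathbf H^+)\mathbf v=O(\varepsilon).$$

If $u=w/\langle w\rangle$, we append class indicators to the samples, in the manner of [18]. For $j\in C_i$, let $\mathbf s_j=(\mathbf x_j-\boldsymbol\mu_i,\,1-i,\,i)\in\mathbb R^{N+2}$. Put

$$\mathbf T=\operatorname{diag}(\mathbf I_N,0,0)+\frac1n\sum_jw_j\mathbf s_j\mathbf s_j^{\mathrm T},\qquad \boldsymbol\xi=(\mathbf p,-\alpha_0,-\alpha_1).$$

The matrix $\mathbf T$ increases with $w$. By block inversion, the first $N$ coordinates of $\mathbf T^{-1}\boldsymbol\xi$ form $\mathbf H\mathbf v$, and

$$\boldsymbol\xi^{\mathrm T}\mathbf T^{-1}\boldsymbol\xi=\mathbf v^{\mathrm T}\mathbf H\mathbf v+\sum_i\frac{n\alpha_i^2}{n_i\langle w\rangle_i}.$$

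The left side and the last sum are both monotone in $w$. By Lemma 4(i), (13) and Lemma 2(d), each changes by $O(\varepsilon)$ between $w^-$ and $w^+$. This proves the claim for $\mathbf v^{\mathrm T}\mathbf H\mathbf v$. For $\boldsymbol\zeta=((\mathbf T^-)^{-1}-\mathbf T^{-1})\boldsymbol\xi$, expanding and using $\mathbf T^-\preceq\mathbf T$ gives

$$\boldsymbol\zeta^{\mathrm T}\mathbf T^-\boldsymbol\zeta\le\boldsymbol\xi^{\mathrm T}\big((\mathbf T^-)^{-1}-\mathbf T^{-1}\big)\boldsymbol\xi=O(\varepsilon).$$

Since $\mathbf T^-\succeq\operatorname{diag}(\mathbf I_N,0,0)$, the claim for $\mathbf H\mathbf v$ follows.

*Conclusion.* We have $\|\mathbf H\mathbf v\|^2\le\mathbf v^{\mathrm T}\mathbf H\mathbf v=O(1)$. The claim and polarization thus show that $G_i$ and $D$ vary by $O(\sqrt\varepsilon)$ on the box.

The box contains $w(q)$ for every $q$ in the cell, and Lemma 4 is uniform in $q$. So the deterministic quantities $\bar G_i,\bar D$ also vary by $O(\sqrt\varepsilon)$ on the cell, for large $n$. As the box contains $\hat w$, we obtain

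$$|G_i-\bar G_i|+|D-\bar D|=O(\sqrt\varepsilon)$$

for all $q_\beta$ in the cell. Take a union bound over the cells, apply the Borel–Cantelli lemma, and let $\varepsilon\to0$.

Finally, $\bar D$ is bounded below by Assumption 3 and $e_i\ge h_i$, and $\Phi_i$ is uniformly continuous. This gives (8). ∎

### 5.3. Proof of Theorem 3

Jensen's inequality gives $\iota\ge1$, and Lemma 4 gives $e_i\ge h_i$. By Lemma 4(iv), $q_{\hat\beta}=q+o(1)$ almost surely. Theorem 2 is uniform in $\beta$, and its equivalents are Lipschitz in $q$. Hence

$$J=\frac{\boldsymbol\mu^{\mathrm T}\bar{\mathbf Q}\boldsymbol\mu}{\sqrt{\bar D}}+o(1),\qquad J^\star=\frac{\boldsymbol\mu^{\mathrm T}\bar{\mathbf Q}\boldsymbol\mu}{\sqrt{\bar D^\star}}+o(1),$$

where $\bar D^\star$ is (5) at the same $q$, with $(\iota,e_i)$ replaced by $(1,h_i)$.

In (5), the numerator and denominator of $\bar D$ and $\bar D^\star$, as well as $\nu$ and $\kappa^2\nu$, are bounded above and below. So $\bar D-\bar D^\star$ is at least a positive constant times $(\iota-1)+\sum_i(e_i-h_i)$. The result follows from $\boldsymbol\mu^{\mathrm T}\bar{\mathbf Q}\boldsymbol\mu\ge\|\boldsymbol\mu\|^2/(1+\kappa\|\boldsymbol\Sigma\|)$. ∎

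### 5.4. Proof of the corollaries

*Corollary 1(a).* Assumption 3 holds almost surely. Let $V_j$ be $\tau_j$ or $1/\tau_j$, and let $\chi$ be Lipschitz on $[0,1]$ and positive on $(0,1)$.

If $\mathbb EV<\infty$, then $\max_jV_j=o(n)$ almost surely, and Lemma 2(b) gives $\langle\chi(\psi)V\rangle=\chi(\theta)\mathbb EV+o(1)$. If $\mathbb EV=\infty$, truncating $V$ shows that this average tends to infinity. Both statements are uniform in $q$. The same two arguments verify Assumption 4.

If $\mathbb E[1/\tau]=\infty$, then $e\le b\le1/\sigma_-\to0$. Otherwise, substitute the limits into

$$b=\Big(\sigma_-+\frac{\sigma_0^2}{\sigma_+}\Big)^{-1},\qquad 
\frac e{b^2}=\Big\langle\frac{(1-\psi)^2}\tau\Big\rangle+\frac{2\sigma_0}{\sigma_+}\langle\psi(1-\psi)\rangle+\frac{\sigma_0^2}{\sigma_+^2}\langle\tau\psi^2\rangle.$$

The last two terms are $O(1/\sigma_+)$, so they vanish when $\mathbb E\tau=\infty$. In all cases they sum to $(1-q^2)/\mathbb E\tau+o(1)$.

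*Corollary 1(b).* For RSCM-LDA, (9) implies $\delta+q\|\boldsymbol\Sigma\|\ge\frac1n\operatorname{tr}\boldsymbol\Sigma$, which is bounded below. If $\delta\to0$ along a subsequence, tightness of the textures forces $q\to0$, a contradiction. Thus $\delta$ is bounded above and below.

The Glivenko–Cantelli theorem now shows that $\sigma_-$, $q$ and $1-q$ are bounded below. Also $q\le\frac Nn\,\kappa\|\boldsymbol\Sigma\|/(1+\kappa\|\boldsymbol\Sigma\|)$ with $\kappa\le1/\delta$, so $q$ stays away from $c$. Theorem 3 therefore applies.

The quantity $q^2(\iota-1)$ is the empirical variance of the $\psi_j$. It is bounded below unless $\pi_0F_0+\pi_1F_1$ is a point mass. In the balanced case, $b_0-b_1\to0$ for both rules, by (13) and Theorem 2. Their errors are then $\Phi_0(-J/2)+o(1)$ and $\Phi_0(-J^\star/2)+o(1)$, with $J,J^\star$ bounded and $\Phi_0$ strictly increasing. ∎

*Corollary 2.* We have $b_1=e_1=1$. In $C_0$, Lemma 2(b) gives $\sigma_0=\theta+o(1)$ and $\sigma_-=q+o(1)$. Use the notation of (11), and pass to a subsequence along which $\varrho$ converges. We keep the letters $\varrho,q,\theta$ for the limits.

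Then $my\to q(1-\varrho)/\theta^2$, so the ordinary samples contribute $q(1-\varrho)/\theta$ to $\sum_jy\tau_j\psi_j$. By (12), an outlier contributes

$$y\tau_j\psi_j=\theta-\frac{q\psi_j}{1-\psi_j}+O(1/m).$$

If $\varrho<1$, then $y\tau_j\to\infty$ and $\psi_j\to0$. In that case $\varrho=q(1-\varrho)/\theta+k\theta$, that is, $\varrho=q+k\theta^2$. If $\varrho=1$, then $k\theta\ge1$. In both cases $\varrho=\min\{1,q+k\theta^2\}$, and $b_0\to\varrho/q$.

For the ordinary samples, $r_j\to\varrho+(1-\varrho)=1$ in empirical mean square. For an outlier, $r_j=O(m)$, so its contribution to $e_0$ is $O(m/\tau_j)\to0$. Hence $e_0\to1$, and (5) gives the stated error.

The reweighted rule is unaffected because $h_0\to1$. RSCM-LDA is regular, as in the preceding proof. The outliers change $\tilde\kappa(d)$ by at most $k/(nd)$, and hence change $\delta$ by $o(1)$. Its remaining parameters, given by (10) and (13), involve only averages of bounded terms. Lemma 4 completes the proof. ∎

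## APPENDIX

Here we use only Assumption 1 and the bounds on $\|\boldsymbol\Sigma\|$ and $\|\boldsymbol\mu\|$. An event is *overwhelming* if its complement has probability $O(n^{-l})$ for every $l$. We write $X\simeq X'$ if $|X-X'|\le\eta$ is overwhelming for each $\eta>0$. All estimates are uniform over deterministic parameters that obey the stated bounds.

Let $\mathbf g_j=\boldsymbol\Sigma^{1/2}\mathbf z_j/\sqrt n$, and put

$$\mathbf Y=[\mathbf g_1,\dots,\mathbf g_n],\qquad \mathbf Q=\Big(\mathbf I+\sum_jt_j\mathbf g_j\mathbf g_j^{\mathrm T}\Big)^{-1},\qquad \boldsymbol\Psi=\operatorname{diag}(\psi_j).$$

The next lemma is a variant of the classical equivalents for bilinear forms of a resolvent (see [19]). We prove it because the $t_j$ are unbounded and the error must be controlled by $\|\boldsymbol\Psi\mathbf a\|$.

**Lemma 3.** *Suppose that the solution of (9) satisfies $\delta\ge\delta_0>0$. If $\mathbf p,\mathbf p',\boldsymbol\Psi\mathbf a,\boldsymbol\Psi\mathbf a'$ are deterministic and bounded in norm, then*

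$$(\mathbf p+\mathbf Y\mathbf a)^{\mathrm T}\mathbf Q(\mathbf p'+\mathbf Y\mathbf a')\simeq\mathbf p^{\mathrm T}\bar{\mathbf Q}\mathbf p'+\delta\,\mathbf a^{\mathrm T}\boldsymbol\Psi\mathbf a'.$$

*Proof.* Both laws of $\mathbf z$ satisfy the standard bounds $\mathbb E|\mathbf z^{\mathrm T}\mathbf p|^l\le C_l\|\mathbf p\|^l$ and $\mathbb E|\mathbf z^{\mathrm T}\mathbf A\mathbf z-\operatorname{tr}\mathbf A|^l\le C_l\|\mathbf A\|_F^l$.

Let $\mathbf Q_j$ and $\mathbf Q_{jk}$ omit the indicated terms from $\mathbf Q$. Put $f_j=\mathbf g_j^{\mathrm T}\mathbf Q_j\mathbf g_j$ and $d=\frac1n\mathbb E\operatorname{tr}\boldsymbol\Sigma\mathbf Q$. Omitting one term changes $\operatorname{tr}\boldsymbol\Sigma\mathbf Q$ by at most $\|\boldsymbol\Sigma\|$. By Azuma's inequality and the moment bounds, it is overwhelming that, for all $j\ne k$,

$$|f_j-d|,\quad|\mathbf g_k^{\mathrm T}\mathbf Q_{jk}\mathbf g_k-d|,\quad|\mathbf g_j^{\mathrm T}\mathbf Q_{jk}\mathbf g_k|,\quad|\mathbf p^{\mathrm T}\mathbf Q_j\mathbf g_j|\ \le\ n^{-1/3}. \tag{14}$$

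The same holds with any other bounded deterministic vector in place of $\mathbf p$.

Suppose first that $d\ge\delta_0/2$, and let $\mathbf R=(\mathbf I+\tilde\kappa(d)\boldsymbol\Sigma)^{-1}$. Then

$$\mathbf p^{\mathrm T}(\mathbf R-\mathbf Q)\mathbf p'=\sum_j\frac{t_j}{1+t_jf_j}\,\mathbf p^{\mathrm T}\mathbf Q_j\mathbf g_j\,\mathbf g_j^{\mathrm T}\mathbf R\mathbf p'-\tilde\kappa(d)\,\mathbf p^{\mathrm T}\mathbf Q\boldsymbol\Sigma\mathbf R\mathbf p'.$$

Let $Z$ be the right side with each $f_j$ replaced by $d$. The left side and $Z$ have bounded second moments. On (14) they differ by $O(n^{-1/3})\sum_j|\mathbf p^{\mathrm T}\mathbf Q_j\mathbf g_j||\mathbf g_j^{\mathrm T}\mathbf R\mathbf p'|$, and this sum has bounded expectation. Their means therefore differ by $o(1)$. Moreover,

$$\mathbb EZ=\frac1n\sum_j\frac{t_j}{1+dt_j}\,\mathbb E\,\mathbf p^{\mathrm T}(\mathbf Q_j-\mathbf Q)\boldsymbol\Sigma\mathbf R\mathbf p'=o(1).$$

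Indeed, a bounded deterministic bilinear form of $\mathbf Q_j-\mathbf Q=t_j\mathbf Q_j\mathbf g_j\mathbf g_j^{\mathrm T}\mathbf Q_j/(1+t_jf_j)$ is always $O(1)$, and is $O(n^{-2/3})$ on an overwhelming event.

Thus $\|\mathbb E\mathbf Q-\mathbf R\|=o(1)$, which gives $\varphi(d)=1+o(1)$. Since $s\tilde\kappa(s)$ is increasing and at most $1$, we have $-\varphi'(s)\ge\frac1n\operatorname{tr}\boldsymbol\Sigma/(s+\|\boldsymbol\Sigma\|)^2$, where $\frac1n\operatorname{tr}\boldsymbol\Sigma\ge\delta_0$. Hence $d=\delta+o(1)$ and $\|\mathbf R-\bar{\mathbf Q}\|=o(1)$.

To justify $d\ge\delta_0/2$, replace $t$ by $\lambda t$ with $\lambda\in[0,1]$. The solution of (9) remains at least $\delta_0$. The mean $d$ is continuous in $\lambda$ and is at least $\delta_0$ at $\lambda=0$. The preceding estimate is uniform in $t$, so for large $n$ the mean $d$ cannot take the value $\delta_0/2$.

The martingale differences of $\mathbf p^{\mathrm T}\mathbf Q\mathbf p'$ have $L^l$ norms $O(n^{-2/3})$, by the bound on $\mathbf Q_j-\mathbf Q$. Burkholder's inequality bounds its centered $L^l$ norm by $O(n^{-1/6})$. So $\mathbf p^{\mathrm T}\mathbf Q\mathbf p'\simeq\mathbf p^{\mathrm T}\bar{\mathbf Q}\mathbf p'$.

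Finally, the Sherman–Morrison formula and (14) give, for $j\ne k$,

$$\mathbf g_j^{\mathrm T}\mathbf Q\mathbf g_j=\delta\psi_j+o(\psi_j^2),\qquad \mathbf p^{\mathrm T}\mathbf Q\mathbf g_j=O(n^{-1/3}\psi_j),\qquad \mathbf g_j^{\mathrm T}\mathbf Q\mathbf g_k=O(n^{-1/3}\psi_j\psi_k).$$

Multiplying the $\mathbf g_j$ by independent random signs changes neither their joint law nor $\mathbf Q$. Conditionally on the $\mathbf g_j$, the mixed terms are then linear forms in the signs, and the off-diagonal terms form a quadratic form with zero diagonal. Their coefficients have Euclidean and Frobenius norms $O(n^{-1/3})$. The inequalities of Hoeffding and Hanson–Wright complete the proof. ∎

**Lemma 4.** *For any deterministic weights, $h\le e\le b\le1/\sigma_-$ in each class. For a regular rule, $1-\iota\kappa^2\nu$ is bounded below. If moreover $\mathbf v=\mathbf p+\sum_i\alpha_i(\mathbf m_i-\boldsymbol\mu_i)$, with $\mathbf p,\alpha_i$ deterministic and bounded, then:*

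*(i)* $\ \mathbf v^{\mathrm T}\mathbf H\mathbf v\simeq\mathbf p^{\mathrm T}\bar{\mathbf Q}\mathbf p+n\delta\sum_i\alpha_i^2b_i/n_i$;

*(ii)* $\ \mathbf v^{\mathrm T}\mathbf H\boldsymbol\Sigma\mathbf H\mathbf v\simeq\big(\mathbf p^{\mathrm T}\boldsymbol\Sigma\bar{\mathbf Q}^2\mathbf p+n\nu\sum_i\alpha_i^2e_i/n_i\big)/(1-\iota\kappa^2\nu)$;

*(iii) for $j\in C_i$,*

$$\frac{w_j}n(\mathbf x_j-\mathbf m_i)^{\mathrm T}\mathbf H(\mathbf x_j-\mathbf m_i)\simeq1-\psi_j+\psi_j(1-\psi_j)\frac{\sigma_+/\tau_j-\sigma_-\tau_ju_j^2-2\sigma_0u_j}{n_i\Delta};$$

*(iv)* $\ \frac1n\operatorname{tr}(\mathbf I-\mathbf H)\simeq q$.

*In particular, $G_i\simeq\bar G_i$ and $D\simeq\bar D$.*

*Proof. Step 1: centering.* Let $\mathbf a_i,\mathbf a_i'\in\mathbb R^n$ be supported on $C_i$, with entries $u_j\sqrt{\tau_j/n_i}$ and $w_j\sqrt{\tau_j/n_i}$ respectively. Then $\mathbf m_i-\boldsymbol\mu_i=\sqrt{n/n_i}\,\mathbf Y\mathbf a_i$. Expanding (2) gives

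$$\mathbf H^{-1}=\mathbf Q^{-1}+\mathbf V\mathbf L\mathbf V^{\mathrm T},\qquad \mathbf V=\mathbf Y[\mathbf a_0,\mathbf a_0',\mathbf a_1,\mathbf a_1'],\qquad \mathbf L=\bigoplus_i\begin{pmatrix}\langle w\rangle_i&-1\\-1&0\end{pmatrix}.$$

Put $\mathbf M=\mathbf L^{-1}+\mathbf V^{\mathrm T}\mathbf Q\mathbf V$. For any $\mathbf v=\mathbf v_0+\sum_i\lambda_i\mathbf Y\mathbf a_i$, Woodbury's formula yields

$$\mathbf v^{\mathrm T}\mathbf H\mathbf v=\mathbf v_0^{\mathrm T}\mathbf Q\mathbf v_0-\mathbf k^{\mathrm T}\mathbf M^{-1}\mathbf k,\qquad \mathbf k=\mathbf V^{\mathrm T}\mathbf Q\mathbf v_0+(0,\lambda_0,0,\lambda_1)^{\mathrm T}. \tag{15}$$

Replacing the bilinear forms by their equivalents from Lemma 3 defines a vector $\bar{\mathbf k}$ and a block-diagonal matrix $\bar{\mathbf M}$, with

$$\bar{\mathbf M}_i=\begin{pmatrix}\delta\sigma_+&-\sigma_0\\-\sigma_0&-\sigma_-/\delta\end{pmatrix},\qquad -\bar{\mathbf M}_i^{-1}=\frac1\Delta\begin{pmatrix}-\sigma_-/\delta&\sigma_0\\\sigma_0&\delta\sigma_+\end{pmatrix}. \tag{16}$$

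These entries may be unbounded, so we rescale by $\mathbf S=\bigoplus_i\operatorname{diag}(\sqrt{\delta\sigma_+},\sqrt{\sigma_-/\delta})$. We have $\|\boldsymbol\Psi\mathbf a_i\|^2\le\sigma_+$ and $\|\boldsymbol\Psi\mathbf a_i'\|^2\le\sigma_-/\delta^2$. Lemma 3 therefore gives $\mathbf S^{-1}(\mathbf M-\bar{\mathbf M})\mathbf S^{-1}\simeq0$.

The blocks of $\mathbf S^{-1}\bar{\mathbf M}\mathbf S^{-1}$ are symmetric with diagonal $(1,-1)$, so their eigenvalues have modulus at least $1$. Consequently,

$$\mathbf k^{\mathrm T}\mathbf M^{-1}\mathbf k\simeq\bar{\mathbf k}^{\mathrm T}\bar{\mathbf M}^{-1}\bar{\mathbf k}\quad\text{whenever }\ \mathbf S^{-1}\mathbf k\simeq\mathbf S^{-1}\bar{\mathbf k}=O(1). \tag{17}$$

For (i), take $\mathbf v_0=\mathbf p$ and $\lambda_i=\alpha_i\sqrt{n/n_i}$. Then $\bar{\mathbf k}=(0,\lambda_0,0,\lambda_1)^{\mathrm T}$, and (17) applies by Lemma 3 and regularity.

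For (iii), take $\mathbf v_0=\sqrt{t_j}\,\mathbf g_j$, $\lambda_i=-\sqrt{w_j/n_i}$ and $\lambda_{1-i}=0$. Lemma 3 applies because $t_j\psi_j^2\le1/\delta$, and it gives $\mathbf v_0^{\mathrm T}\mathbf Q\mathbf v_0\simeq1-\psi_j$. The nonzero block of $\bar{\mathbf k}$ is

$$\psi_j\sqrt{w_j/n_i}\,(\delta\tau_ju_j,\,-1)^{\mathrm T}.$$

After rescaling, its squared entries are $(1-\psi_j)u_j^2\tau_j\psi_j/(n_i\sigma_+)$ and $\psi_j(1-\psi_j)/(\tau_jn_i\sigma_-)$, both at most $1$. Equations (15)–(17) now give (iii).

For (iv), note that $\mathbf H-\mathbf Q$ has rank at most $4$ and norm at most $1$. Also $\operatorname{tr}(\mathbf I-\mathbf Q)=\sum_jt_j\mathbf g_j^{\mathrm T}\mathbf Q\mathbf g_j$, and each summand is $\simeq1-\psi_j$.

*Step 2: orthogonal samples.* In this step, $\delta>0$ is a free parameter. Replace $\mathbf g_j$ by $\sqrt\delta\,\mathbf o_j$, where $(\mathbf o_j)$ is the standard basis of $\mathbb R^n$. Then $\mathbf Y^{\mathrm T}\mathbf Q\mathbf Y=\delta\boldsymbol\Psi$ exactly. So (iii), and (i) with $\mathbf p=0$, become identities. In particular, in each class,

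$$b=\mathbf a_i^{\mathrm T}(\mathbf I+\delta\mathbf W)^{-1}\mathbf a_i,\qquad \mathbf W=\sum_{j\in C_i}w_j\mathbf y_j\mathbf y_j^{\mathrm T},\qquad \mathbf y_j=\sqrt{\tau_j}\mathbf o_j-\mathbf a_i/\sqrt{n_i}. \tag{18}$$

The identity $\mathbf H\mathbf V=\mathbf Q\mathbf V\mathbf M^{-1}\mathbf L^{-1}$ and (16) give

$$(\mathbf I+\delta\mathbf W)^{-1}\mathbf a_i=\boldsymbol\Psi(\sigma_0\mathbf a_i+\delta\sigma_+\mathbf a_i')/\Delta.$$

The entries of this vector are $r_j/\sqrt{n_i\tau_j}$, so its squared norm is $e$. Since $\mathbf W$ does not depend on $\delta$, we obtain

$$e=\partial_\delta(\delta b)\le b\le1/\sigma_-,\qquad |\partial_\delta^2(\delta b)|\le2b/\delta. \tag{19}$$

Also $\langle r/\tau\rangle=(\sigma_+\sigma_-+\sigma_0^2)/\Delta=1$. The Cauchy–Schwarz inequality then gives $e\ge h$.

*Step 3: proof of (ii).* For $s\in[0,1]$, let $f(s)=\mathbf v^{\mathrm T}(\mathbf H^{-1}+s\boldsymbol\Sigma)^{-1}\mathbf v$. Then $-f'(0)=\mathbf v^{\mathrm T}\mathbf H\boldsymbol\Sigma\mathbf H\mathbf v$ and $|f''|\le2\|\boldsymbol\Sigma\|^2f(0)$.

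Multiply the data by $(\mathbf I+s\boldsymbol\Sigma)^{-1/2}$. By monotonicity in (9), the new root $\delta_s$ lies in $[\delta/(1+\|\boldsymbol\Sigma\|),\delta]$, so the rule stays regular. Part (i) gives $f(s)\simeq\bar f(s)$, where

$$\bar f(s)=\mathbf p^{\mathrm T}(\mathbf I+\kappa_s\boldsymbol\Sigma)^{-1}\mathbf p+\sum_i\frac{n\alpha_i^2}{n_i}\,\delta_sb_i(\delta_s),$$

$$\kappa_s=s+\tilde\kappa(\delta_s),\qquad \delta_s=\tfrac1n\operatorname{tr}\boldsymbol\Sigma(\mathbf I+\kappa_s\boldsymbol\Sigma)^{-1}.$$

Let $\nu_s$ be $\nu$ evaluated at $\kappa_s$. Differentiation gives $\delta_s'=-\nu_s\kappa_s'$ and $\kappa_s'=(1-\nu_s|\tilde\kappa'(\delta_s)|)^{-1}$. Since $|\tilde\kappa'(\delta_s)|\le\kappa_s/\delta_s$, we have

$$\nu_s|\tilde\kappa'(\delta_s)|\le\frac{\kappa_s\|\boldsymbol\Sigma\|}{1+\kappa_s\|\boldsymbol\Sigma\|}.$$

This stays away from $1$, because $\kappa_s\le1+1/\delta_s$. At $s=0$, the left side equals $\iota\kappa^2\nu$. Together with (19) and $|\tilde\kappa''(d)|\le2/d^3$, this shows that $\bar f''$ is bounded and that $-\bar f'(0)$ is the right side of (ii).

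For each fixed $s>0$, the difference quotients of $f$ and $\bar f$ over $[0,s]$ agree in the sense of $\simeq$. On an overwhelming event, each is within $O(s)$ of the corresponding derivative at $0$. As $s$ is arbitrary, (ii) follows. The claims for $G_i$ and $D$ follow from (i), polarization and (ii). ∎
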